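\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bUpsilon}{\boldsymbol{\Upsilon}}
\def\Pre{{\rm Pre}}
\def\Suc{{\rm Suc}}
\def\pre{{\rm pre}}
\def\suc{{\rm suc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Convergence Proof for Pulse Coupled Scheduling in Two-Clique Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives an elementary proof of the theorem of Ferrari, Scaglione,
Gentz and Hong on pulse coupled scheduling in two overlapping cliques. In their
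delay-free model, every collision-free initial schedule converges to the unique
fixed point with the same firing order. This fixed point meets their partial
proportional fairness criterion. It meets their global criterion when the local
nodes of both cliques transmit between the same two successive shared nodes.
Examples show that the qualifications about the firing order and the position
of the local nodes cannot be dropped. The proof divides each slot and each guard
space by its demand and follows a geometrically weighted sum of the sorted
ratios. One inequality for this sum bounds the total movement of the schedule,
and one scalar equation identifies the limit. No matrices or eigenvalues are
needed, and all arrangements of the shared nodes are handled together. The
convergence step, though not uniqueness, holds on every connected network.
\end{abstract}

\begin{IEEEkeywords}
pulse coupled oscillator, desynchronization, scheduling, proportional fairness,
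Lyapunov function.
\end{IEEEkeywords}

\section{Introduction}

Pulse coupled oscillators (PCOs) came to networking from mathematical biology,
where Peskin \cite{peskin} and later Mirollo and Strogatz \cite{strogatz} used
them to describe agents that learn to fire together. Medium access calls for the
opposite behavior. In the DESYNC protocol \cite{desync}, each node moves its
pulse toward the middle of the two pulses around it. Pagliari, Hong and
Scaglione \cite{pagliari} gave each node two timers, which delimit a
transmission slot, and showed that a fully connected network then divides the
frame in proportion to the demands. Multi-hop versions of these protocols appear
in \cite{multihop,pulsess}. For a fully connected network, a variant of DESYNC
has also been analyzed as a gradient method \cite{deligiannis}.

With a single clique, the scheduling dynamics are linear. With two, a node that
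belongs to both reacts to whichever neighbors are currently closest in time, so
the linear map it applies depends on the state. The main theorem of Ferrari,
Scaglione, Gentz and Hong \cite[Theorem~1]{ferrari} asserts that the schedule
still converges to a unique fixed point with certain fairness properties. The
only earlier proof we know is theirs \cite[Appendix~E]{ferrari}. It applies the
Perron--Frobenius theorem to products of the local update matrices and studies
the eigenvectors of a $5\times5$ matrix for a shared node. It treats in turn one
shared node, consecutive shared nodes and two separated shared nodes, and then
outlines the general case. That argument is directed at the fixed point, and it
gives no estimate for the state-dependent products of these matrices along a
trajectory.

This work proves the theorem in three short steps: 1) after a rescaling, an
update moves three numbers toward their weighted mean
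(Lemma~\ref{lem:update}); 2) a bounded function of the sorted rescaled lengths
gains at least a fixed fraction of every movement, so a collision-free schedule
converges on any connected network (Proposition~\ref{prop:conv}); 3) for two
cliques and a given firing order, the fixed point equations reduce to one
unknown (Theorem~\ref{thm:main}). The only outside fact used is the
rearrangement inequality. Remarks~\ref{rem:order} and~\ref{rem:sector} make
precise two phrases in the statement of \cite{ferrari}. We read both as they are
used in its proof, and we show that the broader readings are false.

The kind of function used in step 2) is not new. Hendrickx and Tsitsiklis
\cite{hendrickx} used geometrically weighted sums of sorted values for
cut-balanced consensus systems. Closest to our setting, Amir, Nazarov and Peres
\cite[Section~1.6]{amir} used such a sum of sorted edge gradients for
asynchronous Lipschitz learning on graphs, following the lexicographic viewpoint
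of \cite{kyng}. What we add is the rescaling that makes this device apply to
slots and guard spaces, and the inequality \eqref{eq:gain}, which gives
convergence without prior knowledge of any fixed point. In step 3), the grouping
of the local nodes between successive shared nodes is taken from \cite{ferrari},
and our formula agrees with the cases computed there.

\subsection{Notation}
We keep the symbols of \cite{ferrari} where possible. Sets are calligraphic and
vectors are bold. The frame has length $1$, and differences of phases are taken
modulo $1$. A superscript $+$ marks a value just after an update. The demands
$D_i>0$, the guard parameter $\delta>0$ and the coupling $\beta\in(0,1)$ are
arbitrary and fixed.

\section{Convergence of Pulse Coupled Scheduling}

\subsection{The scheduling procedure}\label{sec:model}
We recall the model of \cite[Section~III]{ferrari}. The network is a finite
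connected graph with at least two nodes. Its maximal cliques are $\Vcal_c$,
$c\in\Ccal$, and $\Ccal_i$ is the set of cliques that contain node $i$. A node
is \emph{local} if it lies in only one clique and \emph{shared} otherwise. The
local nodes of clique $c$ form the set $\Lcal_c$.

Node $i$ has a start timer $\Phi_i$ and an end timer $\Psi_i$. Both advance at
unit speed and fire as they wrap from $1$ to $0$. The arc from $\Psi_i$ up to
$\Phi_i$ is the \emph{slot} of $i$. As in \cite{ferrari}, the initial phases are
\emph{collision-free}: within each clique the start phases are distinct and the
slots do not overlap, although they may touch. Each clique then has a cyclic
\emph{firing order}, in which $i$ comes after $\pre(i,c)$ and before
$\suc(i,c)$. Successive slots of a clique are separated by \emph{guards}. The
lengths of the slots and guards are
\begin{equation}
\Gamma_i=\Phi_i-\Psi_i,\qquad \Theta_{i,c}=\Psi_{\pre(i,c)}-\Phi_i .
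\end{equation}
The vector $\bUpsilon_c=(\Theta_{i,c},\Gamma_i)_{i\in\Vcal_c}$ has sum $1$, and
these vectors together form the \emph{schedule}. The schedule does not change
between updates.

For each $c\in\Ccal_i$, node $i$ has the guard $\Theta_{i,c}$ \emph{before} it
and the guard $\Theta_{\suc(i,c),c}$ \emph{after} it. Let $\Pre(i)$ be the node
across a shortest guard before $i$, and $\Suc(i)$ the node across a shortest
guard after $i$. Once in each cycle of its timers, at the instant when
$\Phi_{\Suc(i)}=0$, node $i$ sets
\begin{align}
\Phi_i^+&=(1-\beta)\Phi_i+\beta\,\frac{D_i+\delta}{D_i+2\delta}\,\Psi_{\Pre(i)},
\label{eq:start}\\
\Psi_i^+&=(1-\beta)\Psi_i+\beta\,\frac{\delta}{D_i+2\delta}\,\Psi_{\Pre(i)}.
\label{eq:end}
\end{align}
These are equations (25)--(28) of \cite{ferrari}. As there, all phases on the
right are the current ones, and delays are ignored. A \emph{fixed point} is a
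schedule that no update changes.

\subsection{Convergence on a connected network}
Call the slots and guards \emph{pieces}. Give the slot of $i$ the weight $D_i$
and each guard the weight $\delta$. The \emph{level} of a piece is its length
divided by its weight. For node $i$, let $r_i$ be the level of its slot, $p_i$
the least level of a guard before it, and $q_i$ the least level of a guard after
it. Their weighted mean is
\begin{equation}\label{eq:rho}
\rho_i=\frac{\delta p_i+D_ir_i+\delta q_i}{D_i+2\delta}.
\end{equation}

\begin{lemma}\label{lem:update}
An update of node $i$ adds
\[
\beta(\rho_i-p_i),\qquad \beta(\rho_i-r_i),\qquad \beta(\rho_i-q_i)
\]
to the level of every guard before $i$, of the slot of $i$, and of every guard
after $i$, respectively. It changes no other level. A level that decreases
remains strictly above $\rho_i$.
\end{lemma}

The proof is in Appendix~\ref{app:update}. By the last assertion, no length
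becomes negative and no positive length becomes zero. The schedule therefore
stays collision-free and keeps its firing order. The lemma also shows that the
fixed points are characterized by
\begin{equation}\label{eq:balance}
p_i=r_i=q_i\qquad\text{for every node } i.
\end{equation}

\begin{proposition}\label{prop:conv}
On any connected network and from any collision-free initial phases, the
schedule generated by \eqref{eq:start}--\eqref{eq:end} converges, and its limit
satisfies \eqref{eq:balance}.
\end{proposition}

The proof, in Appendix~\ref{app:conv}, applies to every sequence of updates in
which each node occurs infinitely often.

\subsection{Uniqueness and fairness for two cliques}
The next two criteria are those of \cite[Definitions~2 and~3]{ferrari}, stated
for the limiting schedule. Write
\[
Z_c=\sum_{i\in\Vcal_c}(D_i+\delta).
\]

\begin{definition}[Partial proportional fairness]\label{def:partial}
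A schedule is \emph{partially fair} if $\Gamma_i/D_i=\Gamma_j/D_j$ whenever
$i,j\in\Lcal_c$ and $j=\pre(i,c)$.
\end{definition}

\begin{definition}[Global proportional fairness]\label{def:global}
A schedule is \emph{globally fair} if
\begin{enumerate}
\item $\Gamma_i/D_i=\Gamma_j/D_j$ whenever $i,j\in\Lcal_c$, and
\item $\Gamma_i/D_i\ge\min_{c\in\Ccal_i}1/Z_c$ for every node $i$.
\end{enumerate}
\end{definition}

Now let $\Ccal=\{1,2\}$. List the shared nodes $\Scal=\Vcal_1\cap\Vcal_2$ in
firing order as $s_1,\dots,s_m$, and put $s_{m+1}=s_1$. Connectivity gives
$m\ge1$. \emph{Sector} $k$ is the part of the frame from the end of the slot of
$s_k$ to the start of the slot of $s_{k+1}$. Let $\Lcal_{c,k}$ be the set,
possibly empty, of local nodes of clique $c$ in sector $k$. The pieces of clique
$c$ in that sector have total weight
\begin{equation}
w_{c,k}=\delta+\sum_{i\in\Lcal_{c,k}}(D_i+\delta).
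\end{equation}
Set
\begin{equation}
W_k=\max\{w_{1,k},w_{2,k}\},\qquad Z=\sum_{k=1}^m(D_{s_k}+W_k).
\end{equation}
These numbers depend on the initial phases only through the firing order.

\begin{assumption}\label{ass:consecutive}
The local nodes are consecutive in the frame, that is, one sector contains all
of $\Lcal_1\cup\Lcal_2$.
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem~1]{ferrari}}]\label{thm:main}
In a connected network with two maximal cliques, from any collision-free initial
phases, the schedule generated by \eqref{eq:start}--\eqref{eq:end} converges to
the unique fixed point with the initial firing order. Its levels are
\begin{equation}\label{eq:limit}
\begin{cases}
\dfrac1Z&\text{on every shared slot},\\[2ex]
\dfrac{W_k}{w_{c,k}\,Z}&\text{on every piece of clique $c$ in sector $k$}.
\end{cases}
\end{equation}
This fixed point is partially fair. Under Assumption~\ref{ass:consecutive} it is
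globally fair.
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:order}
In \cite{ferrari} the fixed point is said not to depend on the initial phases.
The vectors $\bUpsilon_c$ are indexed there by the firing order, so this
independence is relative to that order, as in Theorem~\ref{thm:main}. Different
orders can give different slot lengths (see Section~\ref{sec:examples}). By
\eqref{eq:limit}, all orders that satisfy Assumption~\ref{ass:consecutive} give
the same slot lengths. If $m=1$, every order satisfies it.
\end{remark}

\begin{remark}\label{rem:sector}
Assumption~1 of \cite{ferrari} is worded clique by clique. The corresponding
case of its proof puts the shared nodes in the same final positions of
$\bUpsilon_1$ and $\bUpsilon_2$, which is our Assumption~\ref{ass:consecutive}.
The wording could also be read as allowing $\Lcal_1$ to lie in one sector and
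$\Lcal_2$ in a different one. Theorem~\ref{thm:main} settles this remaining case
too. Both sets are nonempty because the cliques are maximal, so
\[
Z=\sum_{i\in\Vcal_1\cup\Vcal_2}(D_i+\delta)>\max\{Z_1,Z_2\},
\]
and \eqref{eq:limit} gives every slot the level $1/Z$. Property 1) of
Definition~\ref{def:global} then holds, but property 2) fails at every node.
Hence the global fairness claim is false in every additional case that the
broader reading admits.
\end{remark}

\section{Examples}\label{sec:examples}
The values below are exact consequences of \eqref{eq:limit}, with $D_i=4$ and
$\delta=1$.

First take the network simulated in \cite[Section~IV]{ferrari}, with
$|\Lcal_1|=5$, $|\Scal|=2$, $|\Lcal_2|=2$ and all local nodes in one sector. The
two weights of that sector are $26$ and $11$, and $Z=35$. Each node of $\Vcal_1$
receives $4/35$ of the frame and each node of $\Lcal_2$ receives $104/385$, in
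agreement with the fixed point formulas of \cite{ferrari}.

Next take $\Vcal_1=\{s_1,s_2,a\}$ and $\Vcal_2=\{s_1,s_2,b\}$, so that
$Z_1=Z_2=15$. If $a$ and $b$ start in the same sector, then $Z=15$ and every
slot tends to $4/15$. If the nodes fire in the order $s_1,a,s_2,b$, then $Z=20$
and every slot tends to $1/5$, below the share $4/15$ required for global
fairness. In this order $a$ and $b$ can never transmit at the same time,
although they do not conflict.

\section{Conclusions}
Measured in levels, each scheduling update raises a lowest piece at the updating
node, and it lowers only pieces that end up higher than that one. This gives
convergence of collision-free schedules on every connected network in the
delay-free model. For two cliques, the limit for a given firing order and its
fairness follow from a direct computation. With more cliques the fixed points
can form a continuum \cite[Appendix~F]{ferrari}, and
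Proposition~\ref{prop:conv} shows that each trajectory still settles at one of
them. We make no claim about the rate of convergence.

\appendices

\section{Proof of Lemma \ref{lem:update}}\label{app:update}
Drop the index $i$ from $p_i,r_i,q_i,\rho_i$ and $D_i$. At the update,
$\Phi_{\Suc(i)}=0$, and the points $\Psi_i\le\Phi_i$ cut the interval
$[0,\Psi_{\Pre(i)}]$ into parts of lengths $\delta q$, $Dr$ and $\delta p$. Thus
$\Psi_{\Pre(i)}=(D+2\delta)\rho$. By \eqref{eq:start}--\eqref{eq:end}, the two
points move a fraction $\beta$ of the way to $\delta\rho$ and $(D+\delta)\rho$,
which cut the same interval into parts $\delta\rho$, $D\rho$ and $\delta\rho$.
So each of $q,r,p$ moves a fraction $\beta$ of the way to $\rho$. All guards on
one side of $i$ have the same weight and the same moving endpoint, so their
levels change by the same amount. No other piece has a moving endpoint.

A piece that changes therefore starts at a level at least $y$ and receives
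$\beta(\rho-y)$, for some $y\in\{p,r,q\}$. If its level decreases, then
$y>\rho$, and its new level is at least $(1-\beta)y+\beta\rho>\rho$. \qed

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}
Let $N$ be the number of pieces, $\bx=(x_e)$ the vector of their levels, and
$x_{(1)}\le\dots\le x_{(N)}$ its sorted entries. Put
\[
K=\max_i\frac{D_i+2\delta}{\min\{D_i,\delta\}},\qquad
\varepsilon=\frac1{2K+1},
\]
so that $\sum_{k\ge1}\varepsilon^k=1/(2K)$. Define
\[
F(\bx)=\sum_{k=1}^N\varepsilon^kx_{(k)},\qquad
g_i(\bx)=\beta\bigl(\rho_i-\min\{p_i,r_i,q_i\}\bigr).
\]
All lengths lie in $[0,1]$, so $F$ is bounded along the trajectory. Each $g_i$
is continuous and nonnegative, and it vanishes exactly when $p_i=r_i=q_i$.

Consider one update $\bx\mapsto\bx^+$, made by node $i$, and write $g=g_i(\bx)$.
Let $u$ and $v$ be the least and the greatest of $p_i,r_i,q_i$. Each coefficient
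of the mean \eqref{eq:rho} is at least $1/K$, so $\rho_i-u\ge(v-u)/K$.
Lemma~\ref{lem:update} then gives
\begin{equation}\label{eq:move}
\|\bx^+-\bx\|_\infty\le\beta(v-u)\le Kg .
\end{equation}

Number the pieces so that $x_1^+\le\dots\le x_N^+$. By Lemma~\ref{lem:update},
some piece $\ell$ goes from level $u$ to level $u+g\le\rho_i$, while every piece
whose level decreases ends above $\rho_i$. Hence only pieces $k>\ell$ can
decrease. The rearrangement inequality gives
$F(\bx)\le\sum_k\varepsilon^kx_k$, because $F$ pairs the largest coefficients
with the smallest entries. Together with \eqref{eq:move}, this yields
\begin{align}
F(\bx^+)-F(\bx)&\ge\sum_{k=1}^N\varepsilon^k(x_k^+-x_k)\nonumber\\
&\ge\varepsilon^\ell g-Kg\sum_{k>\ell}\varepsilon^k
\;\ge\;\frac{\varepsilon^N}{2}\,g .\label{eq:gain}
\end{align}

Now list the updates in time order.\footnote{An updating node has the smallest
positive start phase in each of its cliques. Nodes that update at the same
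instant therefore share no clique, so their updates involve disjoint pieces and
may be listed in any order. Updates also cannot accumulate in finite time: along
any sequence of updates the values $g$, and with them the timer jumps, are
summable by \eqref{eq:gain}, so $n$ cycles of a timer take time $n-O(1)$.}
Since $F$ is bounded, \eqref{eq:gain} shows that their values $g$ have a finite
sum. By \eqref{eq:move}, $\bx$ converges to some $\bx^\star$. Each node $i$
updates infinitely often, and $g_i(\bx)\to0$ along its updates. By continuity
$g_i(\bx^\star)=0$, which is \eqref{eq:balance}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection*{The limit}
In any schedule with the given firing order, the pieces of either clique in
sector $k$ add up to the same length $G_k$, and
\begin{equation}\label{eq:frame}
\sum_{k=1}^m(\Gamma_{s_k}+G_k)=1 .
\end{equation}
These linear relations pass to the limit given by
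Proposition~\ref{prop:conv}. For convergence and uniqueness, it is therefore
enough to show that they and \eqref{eq:balance} force \eqref{eq:limit}.

A local node has one guard on each side, and \eqref{eq:balance} gives both of
them the level of its slot. Hence all pieces of clique $c$ in sector $k$ have
one level, which must be $G_k/w_{c,k}$. (If $\Lcal_{c,k}$ is empty, there is
just one such piece.) Taking the minimum over $c$ gives
\[
q_{s_k}=p_{s_{k+1}}=G_k/W_k .
\]
At the shared nodes, \eqref{eq:balance} now reads
$r_{s_k}=G_k/W_k=r_{s_{k+1}}$ for all $k$. These quantities thus have a common
value $\lambda$, and \eqref{eq:frame} becomes $\lambda Z=1$. This proves
\eqref{eq:limit}. All these levels are positive, so the limit is a
collision-free schedule with the initial firing order.

\subsubsection*{Fairness}
Two successive local nodes of a clique lie in the same sector, so their slots
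have the same level. This is partial fairness.

Under Assumption~\ref{ass:consecutive}, all local nodes lie in one sector $k$,
which gives property 1) of Definition~\ref{def:global} in the same way. Every
other sector has weight $\delta$ in both cliques. With
$A=\sum_{s\in\Scal}D_s+(m-1)\delta$, we therefore have
\[
Z_c=A+w_{c,k},\qquad Z=A+W_k=\max\{Z_1,Z_2\}.
\]
A shared slot has level $1/Z=\min_c1/Z_c$. Since $W_k\ge w_{c,k}$, a local slot
of clique $c$ has level
\[
\frac{W_k}{w_{c,k}(A+W_k)}=\frac1{A\,w_{c,k}/W_k+w_{c,k}}\ge\frac1{Z_c}.
\]
This is property 2). \qed

\end{document}
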